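# A Lifting Theorem from Matrix–Vector Products to Splitting Methods

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

ADMM and its accelerated variants let each of two blocks solve its own subproblem exactly. The usual lower bounds for such methods assume that a block only returns gradients, proximal points or matrix–vector products. In this paper, we remove this assumption for all matrix problems at once. We show how to distribute any $d\times d$ matrix $M$ between two blocks, up to a small perturbation, as a product of polylogarithmically many $N\times N$ unitary matrices. Every randomized method that exchanges $C$ bits can then be simulated with $\tilde O(C/N+1)$ products by $M$ and $M^*$, whatever its local computations and its number of rounds. The converse also holds. Hence every randomized matrix–vector lower bound that is stable under small perturbations becomes an unconditional lower bound for splitting methods. As one application, the $O(1/k^2)$ rate of accelerated ADMM is optimal up to logarithms, even if only the optimal value is wanted.

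**Keywords:** Alternating Direction Method of Multipliers, Communication Complexity, Lifting

## 1. INTRODUCTION

Many learning problems have the form

$$\min_{x,y}\ f_1(x)+f_2(y)\quad\text{subject to}\quad Ax+By=c\in\mathbb R^m, \tag{1}$$

with dual function $D(\lambda)=\langle\lambda,c\rangle-f_1^*(A^T\lambda)-f_2^*(B^T\lambda)$. ADMM never needs both blocks in one place. One site, Alice, can hold $(f_1,A)$, another, Bob, can hold $(f_2,B)$, and they exchange a few vectors per iteration. For strongly convex blocks, Kadkhodaie, Christakopoulou, Sanjabi and Banerjee [12] gave an accelerated method of this kind, A2DM2, with dual gap $O(\|\lambda^*\|^2/(\tau k^2))$ after $k$ iterations at a suitable penalty $\tau$. They applied it to top ranking and to dirty statistical models.

Their aim was a method with the structure of ADMM and a faster rate. How far can this aim be taken? A site may factor its matrices in advance, as is done in [12], or send any other function of its data. Lower bounds that count oracle calls do not cover such methods.

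In [13, 20], lower bounds are proved for methods that use gradient and proximal oracles. In [1], Arjevani and Shamir bound the number of communication rounds under a linear-span assumption, and ask for multi-round bounds without it. Unrestricted bounds are known for one-way protocols [1, 5], for the bit cost of high accuracy [8, 18], and over finite fields [16]. The matrix–vector model is much better understood, including for randomized algorithms [2, 6, 15].

In complexity theory, lifting theorems turn query lower bounds into communication lower bounds [3, 9, 10]. They hide each input bit in its own gadget and simulate queries to single bits. They do not apply to products $Mv$, where $v$ ranges over a continuum and each answer involves all of $M$.

In this paper, we prove a lifting theorem for matrix–vector products. To our knowledge it is the first. It simulates the whole output distribution of a protocol, for every matrix, so it applies equally to search, estimation, decision and sampling problems.

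We borrow density restoration from [9, 10], and the idea that interleaved products are hard from Gowers and Viola [11]. Two ingredients are new. The first is a mixing lemma, proved by deforming the matrices holomorphically into Haar matrices. The second is a simulation in which the two halves of the product take turns hiding $M$.

Section 2 proves the theorem, with the mixing lemma deferred to the appendix. Section 3 applies it to A2DM2, and Section 4 to top ranking and dirty models. Section 5 concludes.

## 2. THE LIFTING THEOREM

A *product algorithm* is a randomized algorithm that sees $M$ only through products $Mv$ and $M^*v$ with adaptively chosen $v$. In a *protocol*, Alice and Bob use public coins and send bits that are arbitrary measurable functions of what they know. One of them then produces the output. Computation is free in both models.

Let $n=2\lceil\ln^2N\rceil$ and $W_1,\dots,W_{2n}\in U(N)$. Alice holds the odd-numbered matrices and Bob the even-numbered ones. Put $W=W_{2n}\cdots W_1$, and let $[W]_d$ be its leading $d\times d$ block.

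**Theorem 1.** *There is an absolute constant $c_0$ with the following property. Let $N$ be large and $d\le N/\ln^{c_0}N$. There are a number $1\le a\le\ln^{c_0}N$ and, for each $M\in\mathbb C^{d\times d}$ with $\|M\|\le1$, a law $\mathbb P_M$ on $(W_1,\dots,W_{2n})$ such that, with $\hat M=a[W]_d$:*

1. *Under $\mathbb P_M$, with probability at least $1-1/N$,*
$$\|\hat M-M\|\le\delta:=\sqrt{d/N}\,\ln^{c_0}N .$$
2. *For every protocol with at most $C$ bits, there is a product algorithm with at most $(C/N+1)\ln^{c_0}N$ products whose output, for every $M$, is within $1/N$ in total variation of the protocol's output under $\mathbb P_M$.*
3. *Conversely, a product algorithm with $Q$ products can be run on $\hat M+\Xi$, up to total variation $1/N$, with $O(QN\ln^3N)$ bits. Here $\Xi$ has independent complex Gaussian entries of variance $N^{-4}$.*

The proof occupies the rest of this section. We assume that $M$ is unitary until Section 2.5. We may assume $d\le Nn^{-50}$. We may also assume $C\le Nd$, since otherwise the algorithm can read all of $M$. Set

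$$\eta=n^{-7},\quad u=Nn^{-15},\quad \ell=\lfloor Nn^{-23}\rfloor,\quad \Gamma=Ndn^{19},\quad \gamma=N^{-20}.$$

Constants in $O(\cdot)$ are absolute. We use the concentration inequality [14, Theorem 5.17]: if $h$ is $L$-Lipschitz on $U(N')$ for the Frobenius norm, then under Haar measure

$$\Pr(h\ge \mathbb Eh+x)\le \exp\big(-(N'-2)x^2/(24L^2)\big). \tag{2}$$

### 2.1 Encoding the Matrix

Let $\mathbb P$ be the law under which the $W_i$ are independent and Haar distributed. Define $\mathbb P_M$ by the density

$$\psi_M(W)\ \propto\ \big|\det\big(I+\tfrac12M^*[W]_d\big)\big|^{2\ell}$$

with respect to $\mathbb P$. The normalizing constant does not depend on $M$. The matrix in the determinant has singular values in $[1/2,3/2]$, so interlacing gives

$$\psi_M(W')\le 9^{\ell\operatorname{rank}(W-W')}\psi_M(W),\qquad \psi_M\le9^{\ell d}. \tag{3}$$

*Proof of part 1.* By invariance take $M=I$. The block $Z=[W]_d$ of a Haar matrix has density proportional to $\det(I-Z^*Z)^{N-2d}$ on $\|Z\|<1$ [4]. Under $\mathbb P_M$ its negative log-density is therefore

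$$-(N-2d)\ln\det(I-Z^*Z)-2\ell\ln|\det(I+Z/2)|+\text{const}.$$

This function is strongly convex with modulus $2(N-2d)-2\ell\ge N$. By symmetry its minimizer is $\varepsilon I$, where $(N-2d)\varepsilon(2+\varepsilon)=\ell(1-\varepsilon^2)$. Thus $\varepsilon=\Theta(n^{-23})$.

The mean of $Z$ is also a multiple of $I$. Strong log-concavity gives $\mathbb E\|Z-\varepsilon I\|_F^2\le2d^2/N$, so $\|\mathbb EZ-\varepsilon I\|\le\sqrt{2d/N}$. It also makes $\operatorname{Re}p^*Zq$ subgaussian with variance proxy $1/N$ for unit vectors $p,q$. A net argument now gives $\|Z-\varepsilon I\|=O(\sqrt{(d+\ln N)/N})$ with probability at least $1-1/N$. For unitary $M$ we take $a=1/\varepsilon$. □

### 2.2 Mixing

Let $N/2\le N'\le N$. Call a highest weight $\theta\in\mathbb Z^{N'}$ *admissible* if its entries lie in $[-\ell,\ell]$, at most $d$ are positive, and at most $d$ are negative. Let $\mathcal B$ be the set of nonnegative functions on $U(N')$ in the span of the matrix coefficients of the admissible irreducible representations $\pi_\theta$.

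By the interlacing branching rule, $\mathcal B$ is preserved by two-sided translation, averaging, and restriction to a smaller unitary group. Moreover $\psi_M\in\mathcal B$. Indeed, $\psi_M$ is right-invariant under $U(N-d)$, which bounds the numbers of positive and negative entries. Every two-sided translate of $\psi_M$ has degree at most $\ell$ on the circle $\operatorname{diag}(e^{i\phi},1,\dots,1)$, which bounds the entries.

For $1\le t\le d$, fix an $\eta/4$-net of the $N'\times t$ isometries in operator norm. A *test* of size $|\omega|=t$ is a triple $\omega=(i,p,q)$ with $i\le n$ odd and $p,q$ in this net. There are at most $e^{nNt}$ tests of size $t$. For $U_1,\dots,U_n\in U(N')$ let

$$E_\omega=\{\operatorname{Re}\operatorname{tr}(p^*U_iq)\ge\eta t\}.$$

By (2), $E_\omega$ has Haar probability at most $e^{-4ut}$. A law $\nu_A$ on the odd-numbered matrices is *dense* if $\nu_A(E_\omega)\le e^{-2u|\omega|}$ for every test.

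**Lemma 1.** *Let the odd- and even-numbered $U_i$ have independent laws $\nu_A,\nu_B$ with Haar densities at most $e^\Gamma$, and let $U=U_n\cdots U_1$. There are weights $\beta_\omega\ge0$, depending measurably on $\nu_B$ alone, with $\sum_{|\omega|=t}\beta_\omega\le e^{ut/4}$ and*

$$\big|\mathbb E[\alpha\alpha'(\psi(U)-\bar\psi)]\big|\le\gamma\bar\psi\Big(1+\sum_\omega\beta_\omega\nu_A(E_\omega)\Big). \tag{4}$$

*Here $\psi\in\mathcal B$ is arbitrary, $\bar\psi$ is its Haar mean, and $\alpha,\alpha'$ are any functions of the odd and the even matrices, respectively, bounded by $1$.*

The proof is in the appendix. If $\nu_A$ is dense, the right side of (4) is at most $2\gamma\bar\psi$.

We need one further consequence. Suppose that $\nu_A$ is dense and both densities are at most $e^{\Gamma/2}$. Let $0\le\alpha\le1$ with $\mathbb E\alpha\ge e^{-\Gamma/2}$, and let $0\le\alpha'\le e^{\Gamma/2}\mathbb E\alpha'$. After reweighting by $\alpha$, a test of size $t$ has probability at most $\min(1,e^{-2ut}/\mathbb E\alpha)\le e^{-ut}(\mathbb E\alpha)^{-1/2}$. Lemma 1 for the two reweighted laws gives

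$$\mathbb E[\alpha\alpha'\psi(U)]\le2\bar\psi\,(\mathbb E\alpha)^{1/2}\,\mathbb E\alpha'. \tag{5}$$

### 2.3 Restoring Density

Fix the public coins, and pad the protocol to exactly $C$ bits. Unmarked expectations now refer to $\mathbb P$. *Zone 1* consists of $W_1,\dots,W_n$, and *zone 2* of the other matrices. A *trail* of a zone is a sequence of vectors $v_i=W_iv_{i-1}$ running through that whole zone.

We extend the protocol by announcements of Alice and by revealed trails. Let $H$ be the history so far, and $s_j$ the dimension of the span of the revealed trails of zone $j$. The *remainders* of zone $j$ are its matrices restricted to the orthogonal complements of these trails. In measurably chosen bases they lie in $U(N-s_j)$. Tests always refer to the current remainders.

Given $H$, the remainders are independent Haar matrices conditioned on a *rectangle*, that is, an event of Alice intersected with an event of Bob. This follows by induction from Fubini's theorem. Let $\rho$ be the Haar measure of the rectangle. Fixing all matrices of one zone leaves a rectangle in the other, called its *section*.

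A *move* in a zone goes as follows.

1. Alice takes the first test whose conditional probability exceeds $e^{-2u|\omega|}$, and privately checks whether $E_\omega$ holds. She repeats this until a test succeeds or no such test remains. Probabilities are conditional on $H$ and on the failures so far. In zone 1 they are also conditional on her matrices in zone 2.
2. She announces the successful test $(i,p,q)$, or "none".
3. After a success, the trails that enter $W_i$ at the columns of $q$ are revealed.

To *clean* a zone is to make moves until Alice announces "none". After each bit of the protocol we clean zone 1 and then zone 2. We halt if $s_1>dn^{16}$ or $s_2>dn^{33}$, so remainders always have dimension at least $N/2$.

Two properties hold initially and at the stated times.

- **(D1)** From the cleaning of zone 1 until the next bit, Alice's zone 1 remainders are dense given $H$ and her zone 2 matrices. Cleaning zone 2 preserves this, because it depends only on $H$ and zone 2.
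- **(D2)** After the cleaning of zone 2, Alice's zone 2 remainders are dense given $H$.

**L em ma 2.** *Under $\mathbb P$, for all $s,x>0$,*

$$\Pr(s_1\ge s\text{ at some time})\le4^Ce^{-us/2},$$
$$\Pr\big(\rho^{-1/2}e^{us_2/2-2nNs_1}\ge x\text{ at some time}\big)\le8^C/x .$$

*Proof.* Let $\rho'$ be the value of $\rho$ after one step. For a protocol bit, $\mathbb E(\rho/\rho')^{1/2}\le\sqrt2$.

Consider a move in zone 2. List its outcomes in the order tried, with probabilities $p_j$, and put $r_j=\sum_{j'\ge j}p_{j'}$. If outcome $j$ is a test $\omega$ of size $t$, then $p_j\ge r_je^{-2ut}$. The new trails determine $E_\omega$. Given outcome $j$, they have density $\rho'/(\rho p_j)$ relative to their Haar law. Hence

$$\mathbb E[\rho/\rho'\mid j]\le e^{-4ut}/p_j\le e^{-2ut}/r_j .$$

The same bound holds for "none" with $t=0$. Therefore

$$\mathbb E\big[(\rho/\rho')^{1/2}e^{ut}\big]\le\sum_jp_jr_j^{-1/2}\le\int_0^1x^{-1/2}dx=2. \tag{6}$$

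In a move in zone 1, outcome $j$ has $\mathbb E[\rho/\rho'\mid j]\le1/p_j$. Counting tests and applying Cauchy–Schwarz gives $\mathbb E[(\rho/\rho')^{1/2}e^{-nNt}]\le2$. So $\rho^{-1/2}e^{us_2-nNs_1}2^{-\#\text{steps}}$ is a supermartingale. There are at most $3C+s_1+s_2$ steps, and Ville's inequality gives the second claim.

For the first claim, condition on all of zone 2 and replace $\rho$ by the measure $\rho_1$ of the zone 1 section. Moves in zone 2 leave $\rho_1$ unchanged, and moves in zone 1 now satisfy (6). At most $2C+s_1$ steps change $\rho_1$, and the same argument applies. □

Call a state *regular* if we have not halted and $\rho\ge e^{-\Gamma/2}$. Given a regular state, the actual section in a given zone has measure below $e^{-\Gamma}$ with probability at most $e^{-\Gamma/2}$. With Lemma 2, the $\mathbb P$-probability of ever meeting an irregular state or such a section is at most $e^{-Nd}$. By (3), these events contribute at most $e^{-N/2}$ to any integral of $\psi_M$ or of an average of its values. We call such contributions *negligible*.

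### 2.4 The Simulation

Let $\varphi_j$ be the mean of $\psi_M(W)$ when the remainders of zone $j$ are replaced by independent Haar matrices. It is a function of $H$ and the other zone. Let $\mathcal X$ be spanned by the first vectors of the zone 1 trails, and $\mathcal Y$ by the last vectors of the zone 2 trails. Then $\varphi_1$ is the Haar conditional expectation of $\psi_M$ given $W|_{\mathcal X}$, and $\varphi_2$ is the one given $W^*|_{\mathcal Y}$.

Let $\mathcal X_d$ and $\mathcal Y_d$ be the projections of these spaces onto the first $d$ coordinates. If $O\in U(d)$ fixes $\mathcal X_d$ pointwise, then $O\oplus I$ fixes $\mathcal X$ pointwise, and $\psi_{MO}(W)=\psi_M(W(O^*\oplus I))$. So $\varphi_1$ depends on $M$ only through $M|_{\mathcal X_d}$. Likewise $\varphi_2$ depends only on $M^*|_{\mathcal Y_d}$. These spaces only grow, so $s_1+s_2$ products determine all the functions $\varphi_j$ met so far.

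Each bit, together with its cleanings, is generated in two steps.

- **Step A.** Let $\mathcal G$ consist of $H$, all of zone 1, Alice's matrices in zone 2, and the next bit. Put $\varphi=\varphi_2$. This $\mathcal G$ determines the cleaning of zone 1.
- **Step B.** Let $\mathcal G$ consist of the updated $H$ and all of zone 2. Put $\varphi=\varphi_1$. This $\mathcal G$ determines the cleaning of zone 2.

In each step, the product algorithm samples $\mathcal G$ from $\mathbb P(\cdot\mid H)$ reweighted by $\varphi$. It then updates $H$ and discards the rest of the sample. To produce the output, it makes one more Step A, with no bit and with the zone 2 matrices of the site that gives the output.

**Lemma 3.** *In every step, $\mathbb E\big[\mathbf 1_{H\text{ regular}}\,|\mathbb E[\psi_M\mid\mathcal G]-\varphi|\big]\le7\gamma$.*

*Proof.* Since $\mathbb E\psi_M=1$, it suffices to show for regular $H$ that, up to negligible terms,

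$$\mathbb E\big[\,|\mathbb E[\psi_M\mid\mathcal G]-\varphi|\ \big|\ H\big]\le6\gamma\,\mathbb E[\varphi\mid H]. \tag{7}$$

In Step B this follows from (D1) and Lemma 1, applied to the zone 1 section.

For Step A, condition on $H$ throughout. Fix zone 1 and apply Lemma 1 to the zone 2 section, once for each value of the bit. The indicator of that value and the sign of the difference in (7) are absorbed into $\alpha\alpha'$. The left side of (7) is then at most

$$2\gamma\,\mathbb E\Big[\varphi_2\Big(1+\sum_\omega\alpha_\omega\beta_\omega\Big)\Big]. \tag{8}$$

Here $\alpha_\omega$ is the probability of $E_\omega$ given Alice's zone 1 matrices. The weight $\beta_\omega$ is a function of Bob's zone 1 matrices, set to zero when his section has measure below $e^{-\Gamma}$.

For $t=|\omega|$ put $\tilde\alpha_\omega=\max(\alpha_\omega,e^{-2ut})$ and $\tilde\beta_\omega=\beta_\omega+e^{-nNt}$. By (D2), $\mathbb E\tilde\alpha_\omega\le2e^{-2ut}$.

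As a function of the product of the zone 1 remainders, $\varphi_2$ lies in $\mathcal B$. Let $\bar\varphi$ be its Haar mean. Averaging (D1) shows that Alice's zone 1 remainders are dense given $H$. So (5) applies in zone 1 and gives

$$\sum_\omega\mathbb E[\varphi_2\tilde\alpha_\omega\tilde\beta_\omega]\le2\bar\varphi\sum_{t\ge1}\sqrt2\,e^{-ut}(e^{ut/4}+1)\le\bar\varphi .$$

Lemma 1 also gives $\bar\varphi\le2\mathbb E\varphi_2$. Substituting in (8) proves (7). □

*Proof of part 2 for unitary $M$.* Under $\mathbb P_M$, the law of $\mathcal G$ given $H$ is $\mathbb P(\cdot\mid H)$ reweighted by $\mathbb E[\psi_M\mid\mathcal G]$. Its total variation distance from the simulated law is at most the left side of (7) divided by $\mathbb E[\psi_M\mid H]$. Average over $H\sim\mathbb P_M$ and sum over the $2C+1$ steps. By Lemma 3, the true and simulated processes are within $O((C+1)\gamma)$ of each other.

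It remains to count products. Any two isometries on $\mathcal X$ differ by a unitary factor that is the identity off a space of dimension $2s_1$. So (3) gives $\varphi_1\le81^{\ell s_1}$. By (D1), the final history has $\mathbb P_M$-density at most $2\cdot81^{\ell s_1}$ with respect to $\mathbb P$, up to negligible mass.

Put $s_0=10(C/u+1)$. Since $\ell=o(u)$, Lemma 2 gives, again up to negligible mass,

$$\mathbb P_M(s_1>s_0)\le\sum_{s>s_0}2\cdot81^{\ell s}4^Ce^{-us/2}\le e^{-u},$$
$$\mathbb P_M(s_1\le s_0,\ s_2>n^{17}s_0)\le2\cdot81^{\ell s_0}8^Ce^{2nNs_0-n^2Ns_0/2}\le e^{-u}.$$

The algorithm may therefore give up as soon as $s_1+s_2>2n^{17}s_0$. It makes $O(n^{32}(C/N+1))$ products. □

### 2.5 General Matrices and the Converse

For $\|M\|\le1$, apply the above with $2d$ in place of $d$ to the unitary matrix

$$\tilde M=\begin{pmatrix}M/2&(I-MM^*/4)^{1/2}\\(I-M^*M/4)^{1/2}&-M^*/2\end{pmatrix},$$

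and take $a=2/\varepsilon$. Part 1 follows.

By the binomial series, a product with $\tilde M$ or $\tilde M^*$ can be computed to accuracy $N^{-30}$ from $O(\ln N)$ products with $M$ and $M^*$. In each step the algorithm forms $\varphi$ from any unitary $M'$ that matches the computed products to this accuracy.

Such an $M'$ is within $N^{-27}$ of a unitary that agrees exactly with $\tilde M$ on $\mathcal X_{2d}$. To see this, let $\Pi$ project onto that space, and replace $\tilde M^*M'$ by the polar factor of $\Pi+\Pi^\perp\tilde M^*M'\Pi^\perp$. The same holds for adjoints on $\mathcal Y_{2d}$. Since $\ln\psi_M$ is $O(\ell d)$-Lipschitz in $M$, each $\varphi$ changes by a factor $1+O(N^{-25})$. This proves part 2.

For part 3, assume without loss that the queries on each side are orthonormal, so that $Q\le2d$. Given earlier answers, the undetermined part of $(\hat M+\Xi)v$ is the corresponding projection of $\hat Mv$ plus fresh Gaussian noise of variance $N^{-4}$. The sites relay $v$ through the $2n$ matrices, rounding to $O(\ln N)$ bits per coordinate, and obtain $\hat Mv$ to accuracy $N^{-10}$. They then add the noise using public coins. The error is $O(N^{-8})$ in total variation per query. Adjoint queries are symmetric. This completes the proof of Theorem 1. □

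## 3. OPTIMALITY OF ACCELERATED ADMM

As a first application, we show that the rate of A2DM2 cannot be improved even when the required output is a single number.

**Theorem 2.** *There is a constant $c_1$ such that the following holds for large $m$ and $\ln^{c_1}m\le k\le m^{1/4}$. Consider instances of (1) with $f_1=f_2=\frac12\|\cdot\|^2$, $\|A\|,\|B\|\le2$, and a unique multiplier $\lambda^*$. Alice knows $A$, Bob knows $B$, and both know $c$. Any protocol that, with probability $2/3$, estimates the optimal value to within $\|\lambda^*\|^2/k^2$ must exchange at least $mk/\ln^{c_1}m$ bits.*

A2DM2 attains this accuracy in $O(k)$ iterations [12]. By Theorem 2, every method that exchanges $\tilde O(m)$ bits per iteration needs $\tilde\Omega(k)$ iterations.

The query bound that we lift is a variant of the argument of [2].

**Lemma 4.** *Let $X\in\mathbb C^{d\times d}$ and $b\in\mathbb C^d$ have independent standard complex Gaussian entries, with $d$ large. An algorithm that knows $b$ and makes at most $d/2$ products fails, with probability at least $10^{-5}$, to estimate $Y=\|X^{-*}b\|^2$ within a factor $5$.*

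*Proof.* We maintain an unrevealed square Gaussian block $X'$ whose inverse is a block of $X^{-1}$. A query amounts to asking for some $X'v$. Reveal $(X'v)^*X'$ as well. In suitable bases, $X'$ is then block triangular, with a fresh Gaussian diagonal block of size one less. Adjoint queries are symmetric.

At the end $X'$ has size at least $d/2$, and $\sigma_{\min}(X)\le\sigma_{\min}(X')$. For a complex Gaussian matrix of size $j$, the variable $j\sigma_{\min}^2$ is standard exponential [7]. Let $x=10^{-4}$ and $\mathcal E=\{d\,\sigma_{\min}(X)^2\le x\}$. Given everything the algorithm has seen, $\mathcal E$ has probability at least $1-e^{-x/2}$. Unconditionally, its probability is at most $x$.

Next, $\|b\|^2/Y$ is standard exponential, so $\Pr(Y\le10d)\ge0.9$. If the lemma were false, the estimate would be at most $50d$ with probability at least $0.8$. This would occur together with $\mathcal E$ with probability at least $0.39x$.

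Finally, $Y\ge|g|^2/\sigma_{\min}(X)^2$, where $g$ is the component of $b$ along a singular vector. It is standard Gaussian and independent of $X$, so $\Pr(\mathcal E,\ |g|^2\le0.1)\le0.1x$. Hence, with probability at least $0.29x$, the estimate is at most $50d$ while $Y\ge1000d$. This is a contradiction. □

*Proof of Theorem 2.* Taking the median of $O(1)$ runs, assume error probability $10^{-7}$. Choose the largest $N$ with $2(2n+1)N\le m$, and let $d=\lfloor k/\ln^{c_0+3}N\rfloor$. Identify $\mathbb C$ with $\mathbb R^2$.

Write $\lambda=(w,z_1,\dots,z_{2n})$ with $w\in\mathbb C^d$ and $z_i\in\mathbb C^N$. Put $z_0=(w,0)$, and let $[z]_d$ denote the first $d$ coordinates of $z$. Define the square matrix $\mathcal M$ by

$$\mathcal M\lambda=\big(z_1-W_1z_0,\ \dots,\ z_{2n}-W_{2n}z_{2n-1},\ [z_{2n}]_d\big).$$

Let $A^T$ consist of the rows containing Alice's matrices, and $B^T$ of the other rows. Let $c=(b,0)$. Unused coordinates of $\mathbb R^m$ receive identity rows. Then $\|A\|,\|B\|\le2$ and

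$$D(\lambda)=\operatorname{Re}b^*w-\tfrac12\|\mathcal M\lambda\|^2 .$$

Substitution shows that $\mathcal M\lambda=h$ has $w=a\hat M^{-1}Eh$, for a matrix $E$ with $EE^*=(2n+1)I$. Consequently

$$D(\lambda^*)=\tfrac12a^2(2n+1)\|\hat M^{-*}b\|^2,\qquad \|\mathcal M^{-1}\|\le a(2n+1)\|\hat M^{-1}\|+2n .$$

Moreover $\|\lambda^*\|^2\le2\|\mathcal M^{-1}\|^2D(\lambda^*)$.

Take $M=X/(3\sqrt d)$ and draw the $W_i$ from $\mathbb P_M$. Except with probability $10^{-6}$, we have $\|M\|\le1$, $\|M^{-1}\|=O(d)$ and $\|\hat M-M\|\le\delta=o(1/d)$. Then $\|\mathcal M^{-1}\|\le k/2$, so the protocol estimates $D(\lambda^*)$ with relative error at most $1/2$. This determines $Y$ within a factor $5$.

Theorem 1 and Lemma 4 now give $O(C/N+1)\ln^{c_0}N>d/2$, which is the claim. □

## 4. TOP RANKING AND DIRTY MODELS

Worst-case quadratics leave open whether splitting is faster for a particular loss or regularizer. Both applications in [12] have the form

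$$\min_w\ f(w)+g(Mw), \tag{9}$$

where $M$ is the data matrix. In top ranking, $f$ is a squared norm and $g$ compares each positive score with the largest negative score. In the dirty model, $f$ and $g(b-\cdot)$ are elastic net penalties. In both, $w$ may be confined to a ball.

More generally, let $f$ and $g$ be convex. Suppose that $\operatorname{dom}f$ lies in the ball of radius $R$, and that $g$ is $G$-Lipschitz on the ball of radius $2R$. Let $\mathcal D$ be any class of real $d\times d$ contractions, with rectangular matrices padded by zeros. Let $Q(\epsilon)$ be the least number of products with which an $\epsilon$-minimizer of (9) can be found for every $M\in\mathcal D$, with probability $2/3$.

The *split version* of (9) is the following instance of (1).

- Alice's function is $f(w)$, restricted to $z_0=(w,0)$ and $z_i=W_iz_{i-1}$ for odd $i$.
- Bob's function is $g(a\operatorname{Re}[z'_{2n}]_d)$, restricted to $z_i'=W_iz'_{i-1}$ for even $i$.
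- The coupling constraints are $z_i=z_i'$ for $0<i<2n$.

Eliminating the auxiliary variables gives (9) with matrix $\operatorname{Re}\hat M$.

**Corollary.** *Choose $N$ so that $\delta\le\min(1,\epsilon/(4GR))$. Suppose a protocol finds an $\epsilon/2$-minimizer $w$ of the split version with probability $3/4$ whenever $\hat M$ is within $\delta$ of $\mathcal D$. Then it exchanges at least $N(Q(\epsilon)/\ln^{c_0}N-1)$ bits.*

*Proof.* When $\|\hat M-M\|\le\delta$, the two objectives differ by at most $GR\delta\le\epsilon/4$ on $\operatorname{dom}f$. Apply parts 1 and 2 of Theorem 1. □

Thus, for every such loss, regularizer and class of data, a splitting method that exchanges $\tilde O(N)$ bits per iteration needs $\tilde\Omega(Q(\epsilon))$ iterations on the split version. Exact subproblem solves and cached factorizations do not help there.

## 5. CONCLUSIONS

We proved that, for one fixed way of distributing a matrix between two blocks, arbitrary splitting methods and matrix–vector algorithms have the same power up to logarithms. One product corresponds to one exchanged vector. This makes the rate of accelerated ADMM optimal without any oracle or span assumption.

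The result has three limits. The logarithmic exponents are large. Precision $\delta$ requires dimension $\tilde O(d/\delta^2)$. Finally, the theorem concerns this particular distribution of the data, so for structured problems other partitions may be easier.

## APPENDIX

We now prove Lemma 1. We join each $U_i$ to a Haar matrix by an entire curve. The low-order Taylor coefficients of the resulting expectation are small by Schur orthogonality. The high-order ones are small because the product grows slowly along the curve.

**Step 1: Coupling.** Given its owner's earlier matrices, $U_i$ has Haar density at most $e^{2\Gamma}$, except with probability $e^{-\Gamma}$. For such a law, a set of probability at least $e^{-\Gamma}$ has Haar measure at least $e^{-3\Gamma}$. By (2), its Frobenius neighborhood of radius $\sigma=O(\sqrt{\Gamma/N})$ has Haar measure at least $1-e^{-\Gamma}$.

Strassen's theorem [17] states that if $\nu(E)\le\mu(E^\sigma)+\epsilon$ for every closed set $E$ and its $\sigma$-neighborhood $E^\sigma$, then $\nu$ and $\mu$ can be coupled within distance $\sigma$ outside an event of probability $\epsilon$. The couplings can be chosen measurably [19, Corollary 5.22].

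Each site applies this to its matrices in order, using private randomness. We obtain independent Haar matrices $G_1,\dots,G_n$. Each $G_i$ is independent of the other site and of everything its owner built for smaller indices. Except with probability $2ne^{-\Gamma}$, the coupling *succeeds*, meaning that $\|U_i-G_i\|_F\le\sigma$ for all $i$.

**Step 2: The curve.** Let $r=\lceil\sigma^2/\eta^2\rceil=O(dn^{33})$, so that $r\ln(1/\eta)=o(u)$. Fix $i$ and drop it from the notation.

Let $S$ be spanned by $r$ eigenvectors of $G^*U$ whose eigenvalues are farthest from $1$. Write $G^*U=e^{L_0}e^{L_1}$, where $L_0$ and $L_1$ are skew-Hermitian of norm at most $\pi$, supported on $S^\perp$ and $S$ respectively. If the coupling succeeds, $\|L_0\|\le2\eta$.

The owner draws a uniformly random isometry $J:S\to S^\perp$, extended by zero. Put $S'=JS$, $\Omega=J-J^*$, $L'=JL_1J^*$ and $\phi=\pi z/2$. Define

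$$T(z)=e^{\phi\Omega}e^{L'}e^{-\phi\Omega}e^{(z-1)L'},\qquad R(z)=e^{zL_0}T(z).$$

For $s\in S$ we have $e^{\phi\Omega}s=\cos\phi\,s+\sin\phi\,Js$ and $e^{\phi\Omega}Js=\cos\phi\,Js-\sin\phi\,s$. It follows that $R(0)=I$, that $GR(1)=U$, and that

$$\Pi_S(T(z)-I)\Pi_S=\sin^2\phi\,(e^{L_1}-I), \tag{10}$$

where $\Pi$ denotes orthogonal projection. Also $T-I=P(T-I)P$ with $P=\Pi_{S\oplus S'}$. For $|z|\le2$ we have $\|R(z)^{\pm1}-I\|=O(|z|)$.

Restoring indices, let $Q_i=G_iP_iG_i^*$ and

$$V(z)=G_nR_n(z)\cdots G_1R_1(z).$$

Then $V(1)=U$ and $V(z)^{-1}=V(\bar z)^*$.

**Step 3: Overlaps.** Consider the following matrices:

- $P_jG_{j-1}\cdots G_{i+1}Q_i$, for $j\ge i+2$;
- $P_{j+1}G_jQ_{j-1}$, $\ P_{j+1}G_j\Pi_{S_j'}$ and $\Pi_{S_j'}Q_{j-1}$, for odd $j\ge3$;
- $P_{j+1}U_jQ_{j-1}$, for odd $j\ge3$.

Count the singular values that are at least $2\eta$ in each matrix. Let $t_*$ be the largest count, capped at $d$.

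In the first two groups, each matrix has the singular values of a Haar matrix of dimension at least $N/3$, multiplied on both sides by contractions of rank at most $2r$ that are independent of it. The Haar matrix is $G_{j-1}$, $G_j$, or the rotation that defines $S'_j$.

A count of at least $t$ gives two $t$-frames, in fixed spaces of dimension at most $2r$, between which this Haar matrix has real trace at least $2\eta t$. Pairs of such frames have an $\eta/4$-net of size $O(1/\eta)^{8rt}$. By (2), the probability is at most $e^{-3ut}$.

In the third group, $P_{j+1}$ and $Q_{j-1}$ belong to Bob. Round the frames first to nets in their ranges and then to the net that defines the tests. Bob's data thus determine a list of at most $n\,O(1/\eta)^{8rt}\le e^{ut/8}$ tests of size $t$. Whenever a count is at least $t$, one of these tests succeeds.

Let $\beta_\omega$ be $e^{u|\omega|/8}$ times the probability that $\omega$ is listed. These weights depend only on $\nu_B$ and have the required sums. Since the sites are independent,

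$$\mathbb Ee^{ut_*/8}\le2\Lambda,\qquad\text{where }\Lambda=1+\sum_\omega\beta_\omega\nu_A(E_\omega). \tag{11}$$

**Step 4: Growth.** Suppose the coupling succeeds, $t_*<d$ and $|z|\le2$. Put $K_i=G_{i-1}\cdots G_1$ and $F_i=K_i^*(R_i-I)K_i$. Then

$$V=K_{n+1}(I+F_n)\cdots(I+F_1).$$

We claim that a product of four $F_i$ with strictly decreasing indices is a matrix of norm $O(\eta)$ plus a matrix of rank at most $4t_*$. We may replace each $R_i$ by $T_i$, at cost $O(\eta)$.

If two neighboring indices differ by at least $2$, the product contains a factor from the first group of Step 3. Otherwise the four indices are consecutive, and the product contains $P_{j+1}G_j(T_j-I)Q_{j-1}$ for an odd $j$. By (10), $G_j(T_j-I)$ is the sum of $\sin^2\phi\,(U_j-G_j)$, a term of norm $O(\eta)$, a term with right factor $\Pi_{S'_j}$, and a term with left factor $G_j\Pi_{S'_j}$. The second and third groups now give the claim.

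Let $\mathbf F$ be the block matrix whose $(j,i)$ block is $F_j$ for $j>i$ and zero otherwise. Let $\mathbf f$ be the block column of the $F_j$, and $\mathbf 1$ the block column of identities. Expanding the product gives

$$(I+F_n)\cdots(I+F_1)=I+\mathbf 1^*(I+\mathbf F+\mathbf F^2+\mathbf F^3)(I-\mathbf F^4)^{-1}\mathbf f .$$

By the claim, $\mathbf F^4$ is a matrix of norm $O(n^5\eta)\le1/2$ plus one of rank at most $4n^5t_*$. Also $\|\mathbf F\|=O(n)$. Hence $V$ has at most $4n^5t_*$ singular values above $n^5$, and so does $V^{-1}$. All singular values of $V^{\pm1}$ are at most $e^{O(n)}$.

For decreasing singular values, $\|\pi_\theta(V)\|=\prod_j\sigma_j(V)^{\theta_j}$. Write $|\theta|=\sum_j|\theta_j|$. For admissible $\theta$ we obtain

$$\|\pi_\theta(V(z))\|\le n^{5|\theta|}e^{O(\ell n^6t_*)}\le n^{5|\theta|}e^{ut_*/8}.$$

If $t_*=d$ or the coupling fails, we use the bound $e^{O(n\ell d)}\le e^{ud/8}$, which always holds. Together with (11), this gives

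$$\mathbb E\|\pi_\theta(V(z))\|\le3n^{5|\theta|}\Lambda\qquad(|z|\le2). \tag{12}$$

**Step 5: Low-order coefficients.** Fix an admissible $\theta\ne0$, and write $\pi=\pi_\theta$ and $\Delta=\dim\pi$. For unit vectors $v,v'$ let

$$\Phi(z)=\mathbb E\big[\alpha\alpha'\langle v',\pi(V(z))v\rangle\big]=\sum_j\Phi_jz^j .$$

Let $Z_1,\dots,Z_n$ be fixed contractions. Let $h$ and $h'$ be functions of Alice's and Bob's data, respectively, bounded by $1$. Then

$$\big|\mathbb E\big[hh'\langle v',\pi(G_n)Z_n\cdots\pi(G_1)Z_1v\rangle\big]\big|\le\Delta^{-n/2}. \tag{13}$$

Indeed, Schur orthogonality and Bessel's inequality show that $\mathbb E[h\bigotimes_{i\text{ odd}}\pi(G_i)Z_i]$ has Frobenius norm at most $\Delta^{-n/4}$. The same holds for Bob. The left side of (13) contracts these two tensors, each internal index occurring once in each, so Cauchy–Schwarz applies.

The $j$th Taylor coefficient of $\pi(R_i(z))$ lies in the span of products of at most $j$ Lie algebra operators. This is a fixed space of dimension at most $(N^2+1)^j$. On $|z|=N^{-2}$ we have $\|\pi(R_i(z))\|\le e^{1/n}$, because $|\theta|\le2\ell d$. So the coefficient has norm at most $e^{1/n}N^{2j}$.

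Expand it in an Auerbach basis of that space, meaning a basis of operators of norm one whose coordinate functionals have norm one. The coordinates are functions of the owner's data. Summing (13) over basis elements, and over the at most $n^j$ ways to divide the degree among the factors, gives

$$|\Phi_j|\le3N^{5j}\Delta^{-n/2}. \tag{14}$$

**Step 6: Conclusion.** Let $j_0=\lfloor n\ln\Delta/(20\ln N)\rfloor$. Use (14) for $j\le j_0$, and Cauchy's estimate with (12) for $j>j_0$. This gives

$$|\Phi(1)|\le6\Delta^{-n/4}+6\,n^{5|\theta|}\Delta^{-(\ln N)/15}\Lambda .$$

In Weyl's dimension formula, keep only the factors that pair a nonzero entry $\theta_j$ with one of the at least $N'/2$ zero entries. Each is at least $1+|\theta_j|/N'$, so $\Delta\ge e^{|\theta|/4}$. Since $\ln n=o(\ln N)$, it follows that

$$\|\mathbb E[\alpha\alpha'\pi_\theta(U)]\|\le\Delta^{-40}\Lambda .$$

Because $\psi\ge0$, its Fourier coefficients have operator norm at most $\bar\psi$. By Fourier inversion, the left side of (4) is at most $\bar\psi\Lambda\sum_{\theta\ne0}(\dim\pi_\theta)^{-38}$.

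At most $4^j$ admissible weights have $|\theta|=j$, and each nonzero one has dimension at least $N'$. The sum is therefore at most $N'^{-30}\sum_{j\ge1}(4/e^2)^j\le\gamma$. This proves (4). □
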